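# Multi-Step Relaxation Subgradient Methods with Optimal Convergence Rates and a Sharp Step Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tovbis et al. proved, without a rate, that their multi-step relaxation subgradient methods converge on strictly convex functions with bounded level sets when periodically restarted. We show that an Armijo-type step restriction with constant $1/2$ makes strict convexity and restarts unnecessary and yields optimal rates. Our first algorithm keeps the direction formulas of the whole family. On a convex function with bounded level sets, its best value after $k$ exact line searches is within $RD/\sqrt{k+1}$ of the minimum, where $R$ bounds the subgradients and $D$ is the initial distance to a minimizer. This bound is sharp in dimension $k+1$. Our second algorithm makes at most two inexact searches per iteration. On every convex function that has a minimizer, its iterates converge and its error is $O(D\,\omega(Dk^{-3/2})/\sqrt k)$, where $\omega$ is a local modulus of continuity of the subgradients. This is the optimal order on every Hölder class. Neither algorithm needs problem constants, and with exact searches both reproduce the conjugate gradient method on strictly convex quadratics. With any constant below $1/2$, the dimension-free order $k^{-1/2}$ is lost. All estimates count line searches rather than function evaluations.

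**Keywords:** relaxation subgradient method; conjugate subgradients; Kaczmarz algorithm; convergence rate; universal method

**MSC:** 90C25; 90C30

## 1. Introduction

The foundations of subgradient minimization are presented in [2,3]. Methods that never increase the function and build their direction from accumulated subgradients go back to Wolfe [4] and Lemaréchal [5]. Such relaxation subgradient methods (RSMs) can work with a few stored vectors and can reproduce the conjugate gradient method (CGM) [6,7] on quadratics. This makes them attractive for large non-smooth problems.

In [1], Tovbis et al. introduced a family of multi-step RSMs that contains the method of [8]. Its direction is produced by a Kaczmarz-type algorithm [9] for a system of inequalities. The main theorem of [1] states that the accumulation points of the restart points are minimizers. It requires strict convexity, a bounded level set and exact line searches, and it provides no rate. The implemented version of the method has neither restarts nor exact searches.

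Several other conjugate subgradient schemes have been studied. The estimates in [4] rely on resetting the accumulated information. In [10], a descent method with rescaled conjugate gradients was extended to semismooth functions and shown to have only Clarke stationary points as possible limits. The method of [11] gives up both monotonicity and line searches.

The best possible rates in high dimension are known [12]. For Lipschitz convex functions, the exact value is $RD/\sqrt{k+1}$ [13]. In [14], it was attained by the last iterate of a subgradient method tuned to $R$, $D$ and $k$. The work closest to ours is that of Drori and Taylor [15], who attained it with one exact line search per iteration and no parameters. Their search line passes through an average of the current and initial points, and the method does not extend the CGM. The greedy method of [15] has the same bound and does extend the CGM, but it minimizes over the span of all previous subgradients. A third method in [15] is optimal on both smooth and non-smooth problems and uses a three-dimensional search. Obtaining optimal rates from low-dimensional searches is an idea that goes back to [12].

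Universal methods, which adapt to Hölder smoothness, were developed in [16]. In [17], a version with two line searches was given, with the target accuracy as an input. Recent bundle-level [18] and proximal [19] methods need no such input and also adapt to the growth of the function. For smooth functions, the method of [20] combines the accelerated rate with the CGM property by switching between conjugate and accelerated gradient steps.

The aim of this work is to obtain optimal rates within the relaxation scheme itself, where every search is one-dimensional and starts from the current point. We prove the following.

1. With a truncated step, every method of the family [1] attains $RD/\sqrt{k+1}$ for its best value on convex functions with bounded level sets (Theorem 1). It uses one exact search per iteration and a subgradient orthogonal to the search direction.
2. A version with inexact searches converges to a minimizer of every convex function that has one, with error $O(RD/\sqrt k)$ at the current point (Theorem 2). With an occasional second search, it has the optimal order on all Hölder classes simultaneously (Theorem 3).
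3. With exact searches, both algorithms reproduce the CGM on strictly convex quadratics (Theorem 4).
4. The constant $1/2$ in the step restriction is the exact threshold for these dimension-free rates (Theorem 6).

To our knowledge, the exact non-smooth bound and the CGM property have not previously been obtained together with a single line search per iteration. Nor are we aware of an earlier conjugate subgradient method with universal optimal rates. The exact constant and the universal rate are proved for two different algorithms. Unlike [16,18,19], we count line searches rather than function evaluations, and we do not study growth conditions.

Section 2 formulates the problem. Section 3 contains the estimates for systems of inequalities, and Section 4 applies them to minimization. Section 5 treats quadratic functions, Section 6 describes a finite search procedure, and Section 7 gives the example that establishes the threshold. Section 8 concludes.

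## 2. The Problem Formulation

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $f^*=\inf f$. When the minimum is attained, $x^*$ denotes a minimizer and $D=\|x_0-x^*\|$.

The methods of [1] start from $s_0=g_{-1}=0$. At iteration $k$, they choose $g_k\in\partial f(x_k)$ with $(s_k,g_k)\le0$ and a number $\alpha_k\in[0,1]$, and compute

$$s_{k+1}=s_k+\frac{1-(s_k,g_k)}{(p_k,g_k)}\,p_k,\qquad p_k=g_k+b_kg_{k-1},\tag{1}$$

$$b_k=\begin{cases}-\alpha_k(g_k,g_{k-1})/\|g_{k-1}\|^2,&(g_k,g_{k-1})<0,\\0,&\text{otherwise},\end{cases}\tag{2}$$

$$x_{k+1}=x_k-\gamma_ks_{k+1},\qquad\gamma_k\in\operatorname*{argmin}_{\gamma\in\mathbb R}f(x_k-\gamma s_{k+1}).\tag{3}$$

They also accumulate the sum

$$\Sigma_{k+1}=\sum_{i=0}^k\|g_i\|^{-2}.\tag{4}$$

The $j$-th cycle ends with a restart once $\Sigma^{-1/2}<\varepsilon_j$ or its length exceeds $m_j$. Theorem 4 of [1] assumes that $f$ is strictly convex, that $\{x:f(x)\le f(x_0)\}$ is bounded, and that $\varepsilon_j\to0$, $m_j\to\infty$.

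Formula (1) gives $(s_{k+1},g_k)=1$. The Armijo condition with constant $1/2$ therefore reads

$$\gamma_k\le2\bigl(f(x_k)-f(x_{k+1})\bigr).\tag{5}$$

On a quadratic function, the exact step satisfies (5) with equality. On other convex functions, it can be much longer. We will impose restrictions of type (5) and show that $\Sigma^{-1/2}$ then bounds the error, up to a multiple of $D$.

## 3. Estimates for Methods for Solving Systems of Inequalities

Fix a point $z\in\mathbb R^n$ and a number $\varphi$. Usually $\varphi=f(z)$. A *state* is a tuple $(x,F,s,A,T)$ consisting of a point $x$, a level $F$, a direction $s$ and numbers $A,T\ge0$. We call it *admissible* if

$$(s,x-z)\ge A(F-\varphi)-T/4.\tag{6}$$

Its *potential* is

$$V=\|x-z\|^2+T(F-\varphi).\tag{7}$$

A vector $g$ is a *cut* for the state if

$$(g,x-z)\ge F-\varphi.\tag{8}$$

If $F=f(x)$ and $\varphi=f(z)$, every subgradient at $x$ is a cut. Inequality (6) is an aggregate subgradient inequality of the kind used in [21], and (7) is the usual potential of the gradient method [22]. Our argument rests on using the same number $T$ in both. The algorithms never compute $T$.

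**Lemma 1.** *Each of the following operations preserves admissibility and does not increase $V$.*

*(a) Replace $(s,A)$ by $(\beta s+\lambda g,\ \beta A+\lambda)$, where $g$ is a cut, $0\le\beta\le1$ and $\lambda\ge0$.*

*(b) Replace $(x,F,T)$ by $(x-\gamma s,\ F-\Delta,\ T+2\gamma A)$, where $A>0$, $\gamma\ge0$ and $\gamma(2B-A)\le2A\Delta$ for some $B\ge\max\{A,\|s\|^2\}$.*

*(c) Replace $(x,F,T)$ by $(x-hg,\ F-\Delta,\ T+2h)$, where $g$ is a cut, $\|s\|^2\le A$, $h\ge0$ and $h\|g\|^2\le2\Delta$.*

**Proof of Lemma 1.** Write $\delta=F-\varphi$. For (a), add (6) and (8) with weights $\beta$ and $\lambda$, and use $\beta T\le T$. The potential does not change.

For (b), the restriction on $\gamma$ gives

$$(s,x-\gamma s-z)\ge A\delta-T/4-\gamma B\ge A(\delta-\Delta)-(T+2\gamma A)/4.$$

Since $2B-A\ge B\ge A$, it also gives $\gamma\le2\Delta$ and $\gamma B\le2A\Delta$. By (6), the increment of $V$ is

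$$-2\gamma(s,x-z)+\gamma^2\|s\|^2+2\gamma A\delta-(T+2\gamma A)\Delta\le T(\gamma/2-\Delta)+\gamma(\gamma B-2A\Delta)\le0.$$

For (c), we have $(s,g)\le\sqrt A\,\|g\|\le(1+A\|g\|^2)/2$, and so $h(s,g)\le h/2+A\Delta$. Hence

$$(s,x-hg-z)\ge A(\delta-\Delta)-(T+2h)/4.$$

By (8), the increment of $V$ is at most $h^2\|g\|^2-(T+2h)\Delta\le0$. □

**Lemma 2.** *Let an admissible state satisfy $A>0$, $F\ge\varphi$ and $V\le r_0^2$, where $r_0\ge0$. Then, for every $B\ge\max\{A,\|s\|^2\}$,*

$$\|x-z\|\le r_0,\qquad F-\varphi\le r_0\sqrt B/A.$$

**Proof of Lemma 2.** Put $r=\|x-z\|$, $\delta=F-\varphi$ and $w=A\delta/\sqrt B$. From $r^2+T\delta\le r_0^2$ we get $r\le r_0$. By (6), $A\delta\le r\sqrt B+T/4$. Multiplying by $A\delta/B$ and using $A\le B$, we obtain

$$w^2\le wr+T\delta/4\le wr+(r_0^2-r^2)/4.$$

Thus $(2w-r)^2\le r_0^2$, and $w\le(r+r_0)/2\le r_0$. □

We next estimate $A$ and $B$ for the family (1), (2). Starting from $A_0=B_0=0$, define

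$$\lambda_k=\frac1{(p_k,g_k)},\qquad A_{k+1}=A_k+\lambda_k(1+b_k),\qquad B_{k+1}=B_k+\lambda_k(1+2b_k).\tag{9}$$

**Lemma 3.** *Let $g_i\ne0$ and $(s_i,g_i)=0$ for $i\le k$. Then (1) and (9) are well defined, $\lambda_k>0$, and*

$$(s_{k+1},g_k)=1,\qquad B_{k+1}\ge\max\{A_{k+1},\|s_{k+1}\|^2\},\qquad A_{k+1}^2/B_{k+1}\ge\Sigma_{k+1}.\tag{10}$$

**Proof of Lemma 3.** We use induction on $k$. If $b_k>0$, then $(p_k,g_{k-1})=(1-\alpha_k)(g_k,g_{k-1})\le0$. In all cases, as in Lemma 1 of [1],

$$\|p_k\|^2\le(p_k,g_k)\le\|g_k\|^2.$$

We have $(s_k,p_k)=b_k$, and $p_k=g_k$ when $b_k=0$. Therefore $p_k\ne0$, and $\lambda_k$ is finite and at least $\|g_k\|^{-2}$. The first relation in (10) follows from (1). The second follows from $b_k\ge0$ and

$$\|s_{k+1}\|^2=\|s_k\|^2+2\lambda_kb_k+\lambda_k^2\|p_k\|^2\le\|s_k\|^2+\lambda_k(1+2b_k).$$

Finally, $A_{k+1}^2/B_{k+1}\ge2A_{k+1}-B_{k+1}=\sum_{i\le k}\lambda_i\ge\Sigma_{k+1}$. □

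A search that stops before the one-dimensional minimum may return a subgradient with $t=(s,g)>0$. In this case, we contract the old direction:

$$s^+=\beta s+\lambda g,\quad A^+=\beta A+\lambda,\quad\lambda=\frac{1-t}{\|g\|^2},\quad\beta=\begin{cases}1,&t\le0,\\A/(A+\lambda t),&t>0.\end{cases}\tag{11}$$

For $t\le0$, this is the Kaczmarz iteration, that is, (1) with $\alpha_k=0$. For $t>0$, it is close to the shortest-vector rule of [4].

**Lemma 4.** *Let $\|s\|^2\le A$, $g\ne0$ and $t=(s,g)\le\sigma$, where $0\le\sigma<1$. Then*

$$\|s^+\|^2\le A^+,\qquad A^+\ge A+(1-\sigma)^2\|g\|^{-2}.\tag{12}$$

**Proof of Lemma 4.** Expanding the square gives

$$A^+-\|s^+\|^2\ge\beta(1-\beta)A+\lambda t(1-2\beta).$$

If $t\le0$, the right side equals $-\lambda t\ge0$, and $A^+-A=\lambda\ge\|g\|^{-2}$. If $t>0$, then $(1-\beta)A=\beta\lambda t$. The right side then equals $\lambda t(1-\beta)^2\ge0$, and $A^+-A=\lambda(1-\beta t)\ge(1-t)^2\|g\|^{-2}$. □

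## 4. Subgradient Minimization Methods with a Restricted Step

The first algorithm keeps the directions (1), (2) and the exact search, but may move only part of the way to the point found. If a zero subgradient appears in either algorithm below, a minimizer has been found. The estimates concern the iterations before this happens.

> **Algorithm 1:** MT($\alpha_k$).
>
> **Input:** initial point $x_0$. **Output:** the best of the points $y_i$.
>
> 1. Set $k=0$, $y_0=x_0$, $F_0=f(x_0)$, $s_0=g_{-1}=0$, $A_0=B_0=0$. Choose $g_0\in\partial f(x_0)$.
> 2. If $g_k=0$, stop. Otherwise, compute $s_{k+1}$, $A_{k+1}$, $B_{k+1}$ by (1), (2), (9).
> 3. Find a minimizer $y_{k+1}=x_k-\gamma_k^*s_{k+1}$ of $f$ on the line $x_k-\mathbb Rs_{k+1}$, and $g_{k+1}\in\partial f(y_{k+1})$ with $(s_{k+1},g_{k+1})=0$.
> 4. Set $F_{k+1}=\min\{F_k,f(y_{k+1})\}$. If $b_{k+1}=0$, set $\theta_k=A_{k+1}/(2B_{k+1}-A_{k+1})$. Otherwise, let $\theta_k$ be half of this number.
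> 5. Set
> $$x_{k+1}=x_k-\gamma_ks_{k+1},\qquad\gamma_k=\min\{|\gamma_k^*|,\ 2\theta_k(F_k-F_{k+1})\}.\tag{13}$$
> 6. Increase $k$ by one and return to step 2.

The subgradient in step 3 exists by the optimality condition on a line. The same choice is made in [15]. For $\alpha_k\equiv0$ we have $\theta_k\equiv1$, so the step is simply capped at twice the improvement of the best value.

**Theorem 1.** *Let $f$ be convex, let the set $\{x:f(x)\le f(x_0)\}$ be bounded, and let $R$ bound the norms of the subgradients on it. Then, for any $\alpha_k\in[0,1]$, Algorithm 1 satisfies $f(x_{k+1})\le f(x_k)$ and*

$$\min_{i\le k}f(y_i)-f^*=F_k-f^*\le\frac D{\sqrt{\Sigma_{k+1}}}\le\frac{RD}{\sqrt{k+1}}.\tag{14}$$

**Proof of Theorem 1.** The vector $x_k-y_k$ is a multiple of $s_k$, so it is orthogonal to $g_k$. Consequently,

$$(g_k,x_k-u)=(g_k,y_k-u)\ge F_k-f(u)\qquad\forall u\in\mathbb R^n.\tag{15}$$

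Taking $u=y_{k+1}$ and using (10), we get $\gamma_k^*\ge F_k-f(y_{k+1})$. If $F_{k+1}<F_k$, then $\gamma_k^*>0$ and $x_{k+1}\in[x_k,y_{k+1}]$. Otherwise, $x_{k+1}=x_k$. In both cases $f(x_{k+1})\le f(x_k)$. All points thus stay in the compact level set, the minima in step 3 exist, and $\|g_k\|\le R$.

Take $z=x^*$, $\varphi=f^*$, $T_0=0$ and $T_{k+1}=T_k+2\gamma_kA_{k+1}$. We show by induction that $(x_k,F_k,s_k,A_k,T_k)$ is admissible with $V\le D^2$. This is clear for $k=0$.

By (15), $g_k$ is a cut. If $b_k>0$, then $\theta_{k-1}\le1/2$, so $\gamma_{k-1}\le F_{k-1}-F_k$. In that case,

$$(g_{k-1},x_k-x^*)=(g_{k-1},x_{k-1}-x^*)-\gamma_{k-1}\ge F_k-f^*,$$

and $g_{k-1}$ is a cut as well. Apply Lemma 1(a) with $\beta=1$ to $g_k$ with weight $\lambda_k$ and, if $b_k>0$, to $g_{k-1}$ with weight $\lambda_kb_k$. The resulting state $(x_k,F_k,s_{k+1},A_{k+1},T_k)$ is admissible with $V\le D^2$. Lemmas 2 and 3 now give (14).

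Finally, (13) implies $\gamma_k(2B_{k+1}-A_{k+1})\le2A_{k+1}(F_k-F_{k+1})$. Lemma 1(b) completes the induction. □

The proof also allows any shorter nonnegative step. For $\gamma_k\equiv0$, it reduces to an elementary averaging argument. Lemmas 1 and 2 show that the bound survives steps as long as those of the CGM.

**Note 1.** The last bound in (14) is sharp. Following [12,13], take $x_0=0$ in $\mathbb R^{k+1}$ and

$$f(x)=R\max\Bigl\{x^{(1)},\dots,x^{(k+1)},\ \|x\|-D-\frac D{\sqrt{k+1}}\Bigr\}.$$

The minimizer has all coordinates equal to $-D/\sqrt{k+1}$, and $f^*=-RD/\sqrt{k+1}$. Let $E_j$ be the span of the first $j$ coordinate vectors, and take $g_0=Re_1$. At a minimizer on a line in $E_j$, $j\le k$, an orthogonal subgradient can be chosen in $E_{j+1}$ by transferring the weights of $e_{j+2},\dots,e_{k+1}$ to $e_{j+1}$. Since $f\ge0$ on $E_k$, no method whose search lines lie in the span of the previously returned subgradients can guarantee a smaller error after $k$ searches.

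We now turn to inexact searches and to the error at the current point. Fix $\sigma\in[1/2,1)$. Denote by $LS(x,d)$ any procedure that returns a point $x^+=x-\gamma d$, $\gamma\ge0$, and a vector $g^+\in\partial f(x^+)$ satisfying the Wolfe-type conditions

$$f(x^+)\le f(x)-\gamma/2,\qquad(d,g^+)\le\sigma.\tag{16}$$

Such a pair exists if $f$ is bounded below. Indeed, let $\gamma$ minimize $f(x-\gamma d)+\gamma/2$ on $[0,\infty)$. The first condition is immediate. The right derivative at $\gamma$ is nonnegative, so some subgradient satisfies $(d,g^+)\le1/2$. A zero step is allowed.

> **Algorithm 2:** MU($\sigma$).
>
> **Input:** initial point $x_0$. **Output:** the current point $x_k$.
>
> 1. Set $k=0$, $s_0=0$, $A_0=0$. Choose $g_0\in\partial f(x_0)$.
> 2. If $g_k=0$, stop. Otherwise, compute $s_{k+1},A_{k+1}$ from $s_k,A_k,g_k$ by (11).
> 3. Either set $(\hat x_k,\hat g_k)=(x_k,g_k)$, or make the auxiliary descent $(\hat x_k,\hat g_k)=LS(x_k,\ g_k/\|g_k\|^2)$.
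> 4. Set $(x_{k+1},g_{k+1})=LS(\hat x_k,s_{k+1})$.
> 5. Increase $k$ by one and return to step 2.

The next theorem holds for arbitrary choices in step 3. In particular, it covers the version with one search per iteration.

**Theorem 2.** *Let $f$ be convex and bounded below. Then the values $f(x_k)$ in Algorithm 2 are nonincreasing and tend to $f^*$. If the minimum is attained, then $x_k$ converges to a minimizer, all $x_k$ and $\hat x_k$ lie in the ball $\|x-x^*\|\le D$, and*

$$f(x_k)-f^*\le\frac D{\sqrt{A_{k+1}}}\le\frac{RD}{\sqrt{1+(1-\sigma)^2k}},\tag{17}$$

*where $R$ bounds the norms of the subgradients on this ball.*

**Proof of Theorem 2.** Monotonicity follows from (16). By Lemma 4, $\|s_k\|^2\le A_k$ and

$$A_{k+1}\ge\|g_0\|^{-2}+(1-\sigma)^2\sum_{i=1}^k\|g_i\|^{-2}.\tag{18}$$

Take any $z$, put $\varphi=f(z)$, and let $F$ be the value of $f$ at the current point. The initial state, with $T=0$, is admissible. Steps 2, 3 and 4 are operations (a), (c) and (b) of Lemma 1, with $h=\gamma/\|g_k\|^2$ in (c) and $B=A$ in (b). All states are therefore admissible, and $V$ is nonincreasing from its initial value $\|x_0-z\|^2$. The numbers $T_k$ do not depend on $z$.

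If $f(z)\le f(x_k)$, Lemma 2 applied after step 2 gives

$$\|x_k-z\|\le\|x_0-z\|,\qquad f(x_k)-f(z)\le\|x_0-z\|/\sqrt{A_{k+1}}.$$

Suppose that $f(z)<\lim f(x_k)$ for some $z$. Then the $x_k$ and $g_k$ are bounded, so $A_k\to\infty$ by (18). This forces $f(x_k)\to f(z)$, a contradiction. Hence $f(x_k)\to f^*$. Taking $z=x^*$ proves (17), and the same lemma applied after step 3 bounds $\|\hat x_k-x^*\|$.

For convergence of the points, we subtract two potentials, as in [23]. Let $z$ and $z'$ be accumulation points of the bounded sequence $x_k$. Both are minimizers, so their potentials are nonnegative and nonincreasing. The difference of these potentials, $\|x_k-z\|^2-\|x_k-z'\|^2$, therefore converges. Along suitable subsequences, its limit equals both $-\|z-z'\|^2$ and $\|z-z'\|^2$. Thus $z=z'$. □

To benefit from smoothness, we allow the auxiliary descent to be omitted at an iteration $k\ge1$ only if

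$$(s_k,g_k)\ge0\qquad\text{and}\qquad(g_k,\hat g_{k-1})\le\sigma\|g_k\|^2.\tag{19}$$

The second condition is a form of Powell's restart test [24]. Here its failure triggers a subgradient step, but the accumulated direction is kept.

Let $U=\{x:\|x-x^*\|\le2D\}$ and

$$\omega(\rho)=\sup\{\|g-g'\|:\ g\in\partial f(x),\ g'\in\partial f(x'),\ x,x'\in U,\ \|x-x'\|\le\rho\}.$$

This quantity is finite for every convex $f$. It need not tend to zero with $\rho$.

**Theorem 3.** *Let $f$ be convex and attain its minimum. Suppose that, for $k\ge1$, Algorithm 2 omits the auxiliary descent only when (19) holds. Then, for $k\ge1$,*

$$f(x_k)-f^*\le C_\sigma\,\frac{D\,\omega(Dk^{-3/2})}{\sqrt k},\qquad C_\sigma=\frac{1026}{(1-\sigma)^4}.\tag{20}$$

**Proof of Theorem 3.** Put $\mu=1-\sigma\le1/2$, $\delta_i=f(x_i)-f^*$, $\rho=Dk^{-3/2}$, $M=\omega(\rho)$ and $L=M/\rho$. As in [16], we treat $f$ as a smooth function with an error. Dividing a segment into pieces of length at most $\rho$ gives

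$$\|g-g'\|\le M+L\|x-x'\|\qquad(x,x'\in U,\ g\in\partial f(x),\ g'\in\partial f(x')).\tag{21}$$

In particular, $\|g_i\|\le M+LD$, because $0\in\partial f(x^*)$. Since $g_0\ne0$, we have $M>0$.

Let us prove that, for $1\le i\le k$,

$$\mu^2\|g_i\|^2\le4M^2+8L(\delta_{i-1}-\delta_{i+1}).\tag{22}$$

We may assume that $\mu\|g_i\|>2M$. Put $r=\mu\|g_i\|/(2L)$. From $\|g_i\|\le M+LD$ we get $\|g_i\|\le2LD$, and hence $r\le D$.

Suppose first that the auxiliary descent is made at iteration $i$. By (16), $(g_i,\hat g_i)\le\sigma\|g_i\|^2$, so $\|g_i-\hat g_i\|\ge\mu\|g_i\|$. Then (21) gives $\|x_i-\hat x_i\|\ge r$. By (16) again,

$$\delta_i-\delta_{i+1}\ge\tfrac12\|g_i\|\,\|x_i-\hat x_i\|\ge\frac{\mu\|g_i\|^2}{4L},$$

which implies (22).

Suppose now that it is omitted. Write $x=\hat x_{i-1}$ and $g=\hat g_{i-1}$. By (19), $(g_i,x-x_i)\ge0$ and $\|g-g_i\|\ge\mu\|g_i\|$. Let $e=(g-g_i)/\|g-g_i\|$. The segment $[x,x-re]$ lies in $U$. Convexity and integration of (21) along this segment give

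$$f(x_i)-r(g_i,e)\le f(x-re)\le f(x)-r(g,e)+Mr+Lr^2/2.$$

Therefore,

$$\delta_{i-1}-\delta_i\ge f(x)-f(x_i)\ge r\bigl(\mu\|g_i\|-M-Lr/2\bigr)\ge\frac{\mu^2\|g_i\|^2}{8L}.$$

This proves (22).

Let $m\ge1$ and $2m\le k$. Summing (22) over $m<i\le2m$ gives $\mu^2\sum\|g_i\|^2\le4mM^2+16L\delta_m$. By (18) and the Cauchy–Schwarz inequality,

$$A_{2m+1}\ge\frac{\mu^4m^2}{4mM^2+16L\delta_m}.$$

With $a=MD/\mu^2$ and $b=LD^2/\mu^4$, estimate (17) yields

$$\delta_{2m}^2\le\frac{4a^2}m+\frac{16b\,\delta_m}{m^2}.\tag{23}$$

Put $P(m)=3a/\sqrt m+256b/m^2$. Then $\delta_1\le\delta_0\le MD+LD^2\le P(1)$, and

$$P(2m)^2=\frac{9a^2}{2m}+\frac{192\sqrt2\,ab}{m^{5/2}}+\frac{4096b^2}{m^4}\ge\frac{4a^2}m+\frac{16b\,P(m)}{m^2}.$$

By (23) and induction, $\delta_m\le P(m)$ for every power of two $m\le k$. The largest such $m$ exceeds $k/2$, so

$$\delta_k\le\frac{3\sqrt2\,a}{\sqrt k}+\frac{1024b}{k^2}=\frac{3\sqrt2\,\mu^2+1024}{\mu^4}\cdot\frac{MD}{\sqrt k}.$$

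Since $\mu\le1/2$, this gives (20). □

If the gradient is Hölder continuous on $U$ with exponent $\nu\in(0,1]$ and constant $L_\nu$, then (20) becomes

$$f(x_k)-f^*\le C_\sigma L_\nu D^{1+\nu}k^{-(1+3\nu)/2}.$$

This is the optimal order for first-order methods in high dimension [12,16]. If $f$ is the sum of a convex function with $L$-Lipschitz gradient and an $M$-Lipschitz convex function, the bound is $C_\sigma(LD^2/k^2+2MD/\sqrt k)$. We have not optimized $C_\sigma$.

## 5. Relation to the Conjugate Gradient Method

The next theorem shows that the step restrictions preserve the equivalence established in Theorem 5 of [1].

**Theorem 4.** *Let $f$ be quadratic with a positive definite Hessian. In Algorithm 2, let $LS$ return the exact one-dimensional minimizer whenever it satisfies (16), and let the auxiliary descent be omitted at $k=0$ and whenever (19) holds. Then Algorithm 1, with any $\alpha_k\in[0,1]$, and Algorithm 2 generate the iterates of the CGM. Both find the minimizer in at most $n$ searches.*

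**Proof of Theorem 4.** Suppose that $x_0,\dots,x_k$ are the CGM iterates, that $g_i=\nabla f(x_i)\ne0$, and that $s_k=\sum_{i<k}g_i/\|g_i\|^2$. In Algorithm 1, suppose also that $F_k=f(x_k)$. These statements hold for $k=0$.

The CGM gradients are mutually orthogonal [3,6]. Hence $(s_k,g_k)=0$ and $b_0=\dots=b_k=0$, and both algorithms compute $s_{k+1}=s_k+g_k/\|g_k\|^2$. The vectors $d_k=\|g_k\|^2s_{k+1}$ obey the CGM recurrence

$$d_0=g_0,\qquad d_k=g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,d_{k-1}.$$

The exact step $\gamma_k^*$ therefore leads to the next CGM iterate, whose gradient is orthogonal to $g_0,\dots,g_k$. The quadratic $\gamma\mapsto f(x_k-\gamma s_{k+1})$ has slope $-1$ at zero, so this step decreases it by $\gamma_k^*/2$.

In Algorithm 1, $b_{k+1}=0$ and $\theta_k=1$, so (13) gives $\gamma_k=\gamma_k^*$. In Algorithm 2, the exact step satisfies (16), and (19) holds at the next iteration. This completes the induction. Finite termination is inherited from the CGM. □

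## 6. Implementation of the One-Dimensional Descent

At a point of non-differentiability, conditions (16) may require a particular subgradient. As in the implementation in [1], this can be avoided by taking the point and the subgradient from different ends of a bracket. Let $f$ be bounded below, and let $g(\gamma)$ be an arbitrary computed subgradient at $x(\gamma)=x-\gamma d$.

Call a step $\gamma$ *short* if $\gamma=0$ or $(d,g(\gamma))>1/2$, and *long* otherwise. By convexity, a short step satisfies the first condition in (16). Hence every $\gamma>2(f(x)-f^*)$ is long, and doubling a trial step produces a bracket $[a,b]$ with $a$ short and $b$ long. Given $\eta>0$, bisect it, keeping this property, until

$$f(x(a))-f(x(b))-(b-a)(d,g(b))\le\eta.\tag{24}$$

Return $x^+=x(a)$ and $g^+=g(b)$. If $R'$ bounds the subgradients on the initial bracket, the left side of (24) is at most $2R'(b-a)\|d\|$. The number of bisections is therefore logarithmic in $1/\eta$ for each call.

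**Theorem 5.** *Let $f$ be convex and attain its minimum. With this procedure in place of $LS$, Algorithm 2 satisfies*

$$f(x_k)-f^*\le\eta+2D/\sqrt{\Sigma_{k+1}}.$$

*If it stops with $g_k=0$, then $f(x_k)-f^*\le\eta$.*

**Proof of Theorem 5.** Both inequalities in (16) hold with $\sigma=1/2$. By convexity and (24),

$$(g^+,x^+-x^*)\ge f(x^+)-f^*-\eta.$$

This proves the last statement. It also shows that all returned vectors are cuts for $z=x^*$ and $\varphi=f^*+\eta$, so Lemma 1 applies as in Theorem 2. If $f(x_k)\ge\varphi$, the estimate follows from Lemma 2 and $A_{k+1}\ge\Sigma_{k+1}/4$. Otherwise, it is immediate. □

Thus, the search errors do not accumulate.

## 7. Sharpness of the Step Restriction

A constant greater than $1/2$ in the Armijo condition would exclude the steps of the CGM. We now show that a smaller constant changes the exponent in the convergence rate.

**Theorem 6.** *For each $c\in(0,1/2)$ there exist $\kappa,C>0$ with the following property. For every $k\ge2$, there is a $1$-Lipschitz convex function with bounded level sets, on a space whose dimension depends on $k$, and a run of (1)–(3) without restarts such that $D=\sqrt2$, $(s_j,g_j)=0$ for $j\le k$, and*

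$$f(x_j)-f(x_{j+1})\ge c\gamma_j\ge0\quad(j<k),\qquad f(x_k)-f^*\ge Ck^{\kappa-1/2}.\tag{25}$$

*The run is the same for all $\alpha_j$. It is also a run of Algorithm 1 with the factor $2$ in (13) replaced by $1/c$, and a run of Algorithm 2 obeying (19) with $\gamma/2$ in (16) replaced by $c\gamma$.*

**Proof of Theorem 6.** We first lead the method away from the minimizer and then hold it at one point. Let $e_0,e_1,\dots$ be orthonormal vectors, of which finitely many will be used. For $\tau>1$, put

$$w_j=e_j-(\tau-1)e_{j+1}-\tau e_{j+2},\qquad W=\|w_j\|^2=2\tau+2(\tau-1)^2,\qquad q=\frac{(\tau-1)^2}W.$$

Then $0<q<1/2$, $(w_j,w_{j-1})=qW$ and $(w_j,w_{j-2})=-\tau$. Define $\bar s_0=0$ and

$$\bar x_j=\tau^j(e_j+e_{j+1}),\qquad\bar s_{j+1}=q^{-j}w_j,\qquad\bar\gamma_j=(\tau q)^j,$$

$$\bar g_0=\frac{w_0}W,\qquad\bar g_j=\frac{q^j(w_j-qw_{j-1})}{W(1-q^2)}\quad(j\ge1).$$

Direct calculation gives

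$$\bar x_{j+1}=\bar x_j-\bar\gamma_j\bar s_{j+1},\quad(\bar s_j,\bar g_j)=0,\quad\bar s_{j+1}=\bar s_j+\frac{\bar g_j}{\|\bar g_j\|^2},\quad\|\bar g_j\|\le q^j.\tag{26}$$

Moreover, $(\bar g_1,\bar g_0)=0$. Using $\tau=W(1/2-q)$, we also obtain

$$\frac{(\bar g_j,\bar g_{j-1})}{\|\bar g_j\|^2}=\frac{1/2-q+q^2}{1-q^2}\in[0,1/2]\qquad(j\ge2).\tag{27}$$

The product $(w_j,e_i+e_{i+1})$ equals $1$, $2-\tau$, $1-2\tau$, $-\tau$ for $i=j-1,j,j+1,j+2$, respectively, and vanishes otherwise. Put $\delta_j=(\bar g_j,\bar x_j)$. These values and (26) give

$$(\bar g_j,\bar x_i)\le0\quad(i\notin\{j-1,j\}),\qquad(\bar g_j,\bar x_{j-1})=\delta_j\quad(j\ge1).\tag{28}$$

They also give

$$\delta_0=\frac{2-\tau}W,\qquad\delta_j=m(\tau q)^j\quad(j\ge1),\qquad m=\frac{2-\tau+q(2\tau-1)}{W(1-q^2)}.$$

As $\tau\downarrow1$, we have $q\to0$, $\delta_0\to1/2$ and $m\to1/2$. Fix $\tau$ so close to $1$ that $m>0$, $\tau q<1$, and $\delta_j-\delta_{j+1}\ge c\bar\gamma_j$ for all $j\ge0$.

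Given $k\ge2$, choose $J\ge1$ with $q^{-2(J-1)}<k\le q^{-2J}$. Since $q<1/2$, we have $J\le k$. Take orthonormal vectors $e_1',\dots,e_k'$ orthogonal to $e_0,\dots,e_{J+2}$, and put

$$v_i=\bar g_J+\sqrt k\,\|\bar g_J\|\Bigl(e_i'-\frac1k\sum_{l=1}^ke_l'\Bigr),\qquad1\le i\le k.$$

The vectors $v_i$ are orthogonal to each other and to $\bar s_J$, and $\|v_i\|^2=k\|\bar g_J\|^2\le1$. Choose $\varepsilon\in(0,1]$ with $\varepsilon\|\bar x_j\|\le\delta_j$ for $j\le J$. On the span of $e_0,\dots,e_{J+2},e_1',\dots,e_k'$, define

$$f(x)=\max\Bigl\{\varepsilon\|x\|,\ \max_{0\le j<J}(\bar g_j,x),\ \max_{1\le i\le k}(v_i,x)\Bigr\}.$$

This function is convex and $1$-Lipschitz, has bounded level sets, and has the unique minimizer $0$. By (28), $f(\bar x_j)=\delta_j$ for $j\le J$. Hence $\bar g_j\in\partial f(\bar x_j)$ for $j<J$, and every $v_i$ belongs to $\partial f(\bar x_J)$.

Set $x_j=\bar x_j$ and $g_j=\bar g_j$ for $j<J$. Set $x_j=\bar x_J$ and $g_j=v_{j-J+1}$ for $J\le j\le k$. By (26), (27) and the orthogonality of the $v_i$,

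$$(s_j,g_j)=0,\qquad0\le(g_j,g_{j-1})\le\|g_j\|^2/2\qquad(1\le j\le k).$$

Thus all $b_j$ vanish, every step is an exact one-dimensional minimization, and (19) holds with no auxiliary descents. The first inequality in (25) holds by the choice of $\tau$, since the steps from index $J$ onward are zero. As $\theta_j=1$, both modified algorithms accept all these steps.

Finally, put $\kappa=\ln\tau/(2\ln(1/q))$, which lies in $(0,1/2)$. Then

$$f(x_k)-f^*=m(\tau q)^J=m\tau q\,\bigl(q^{-2(J-1)}\bigr)^{\kappa-1/2}\ge m\tau q\,k^{\kappa-1/2}.$$

This proves (25) with $C=m\tau q$. □

In this example, $R\le1$, $\omega\le2$ and $D=\sqrt2$. For $c<1/2$, the rates in (14), (17) and (20) therefore fail even after multiplication by an arbitrary constant.

## 8. Conclusions

Restricting the step to twice the decrease it produces replaces the qualitative convergence theorem of [1] by optimal estimates that need neither strict convexity nor restarts. With exact searches and bounded level sets, the best value of every method in the truncated family satisfies the sharp bound $RD/\sqrt{k+1}$. With at most two inexact searches per iteration, a related method converges to a minimizer whenever one exists and has the optimal order on every Hölder class.

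The constant $1/2$ is the only Armijo constant in these schemes that both admits the steps of the CGM and guarantees the optimal dimension-free rate. It remains open whether one relaxation method with a single search per iteration can combine the exact non-smooth constant with the accelerated smooth rate.
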